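# The Exact Inefficiency of Collaborative Least Squares with Structured Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $m$ agents who share a Gaussian linear model, each seeing only some of the features. The COLLAB estimator of Cheng, Cheng and Duchi combines their local least squares fits, and is known to be nearly efficient when features are rarely and independently missing. We ask how inefficient it can be under arbitrary views. When the error is spread over many directions, the worst-case ratio of its risk to that of the best estimator using all the data is exactly

$$1+\frac{2\rho^2R^2}{\big(\sqrt{1-\rho^2}+\sqrt{1-R^2}\big)^2},\qquad \rho=\frac{\kappa-1}{\kappa+1}.$$

Here $\kappa$ is the condition number of the features and $R^2$ is the explained fraction of the label variance. For independent features, COLLAB loses at most the error of four coordinates, whatever the views, dimension and noise level. The constant four is sharp. In that setting we also characterize the attainable spectra of inefficiencies.

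## 1 Introduction

Suppose that several sensors each record a label $y=\langle x,\theta\rangle+\xi$ together with their own subset of the features $x\in\mathbb R^d$. Cheng, Cheng and Duchi [3] propose to estimate $\theta$ by fitting least squares locally and combining the fits in a weighted least squares step. Their estimator, COLLAB, has the same limiting covariance as optimally reweighted imputation. They show that it is optimal among procedures that see only the features and the local coefficients.

It is not fully efficient, because each agent's residual variance also depends on $\theta$. The analysis in [3] bounds the resulting gap by a factor of four when every feature is missing independently with a small probability. It gives no such guarantee for the structured views that motivate the method. How much can the worst choice of views cost?

Every agent supplies its own residual variance, so the cost might grow with the number of agents. Small variances are measured precisely, so it might also grow without bound as the noise vanishes. We show that neither happens once the error is spread over many directions, and we compute the cost exactly.

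**Contributions.**

1. We determine the worst-case inefficiency of COLLAB in high effective dimension, for every $\kappa$ and $R^2$. It never exceeds $(\kappa+\kappa^{-1})/2$ (Theorems 3.1, 3.2 and 5.1).
2. For independent features, we bound the excess prediction error by four times the error of the worst coordinate. The bound also holds for each agent's own prediction problem, and four cannot be improved (Theorems 3.2 and 5.2).
3. We prove a determinant inequality that holds for all views. For independent features, it describes exactly which spectra of inefficiencies can be approached (Theorems 3.3 and 5.2).
4. Under the random missingness model of [3], we remove the restrictions on the missing probability and the signal strength. The factor for prediction error becomes $1+O(1/d)$ (Theorem 4.1).

### 1.1 Related Work

**Missing data.** Weighted least squares on imputed regressors goes back at least to Dagenais [6]. It has long been known to differ from maximum likelihood; see [7, 10]. The closest recent work is by Risebrow and Berrett [11], who view reweighted imputation as a convex relaxation of the Gaussian likelihood and prove that it attains minimax rates. They allow finite samples, non-Gaussian data and an estimated covariance, which we do not. Their constants are unspecified, and their bound for structured missingness depends on the number of patterns. Our coverages $g_j$ are a rescaling of their effective sample sizes.

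**Worst-case efficiency.** Bloomfield and Watson [2] and Knott [9] give sharp Kantorovich-type bounds on the inefficiency of least squares with correlated errors. Alcorta [1] finds the worst generalized-variance efficiency, over dropout designs, of the Gaussian estimator of a non-Gaussian mean. That problem is different, but its extremal designs use widely separated sample sizes, as ours do.

**Omitted variables.** Lemma B.1 applies the Cauchy–Schwarz bound on omitted variable bias [4, 5] twice. It places an agent's regression between the full regression and a one-variable regression. Balancing the two bounds produces our constant.

## 2 Mathematical model

Let $x\sim\mathsf N(0,\Sigma)$ with $\Sigma\succ0$ known, and let $y=\langle x,\theta\rangle+\xi$ with independent noise $\xi\sim\mathsf N(0,\sigma^2)$, $\sigma>0$. Agent $i$ has a *view* $S_i\subseteq[d]$, possibly empty, and holds $w_in$ independent copies of $(x_{S_i},y)$. Agents are independent and their views cover $[d]$. We call this collection of parameters an *instance*. As in [3], we fix the instance and let $n\to\infty$.

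The model of [3] has $w_i=1$. Replicating agents produces integer weights, and all our formulas are continuous and homogeneous in $w$. General weights $w_i>0$ therefore do not change any worst case.

Write $\ell$ and $L$ for the smallest and largest eigenvalues of $\Sigma$, and set

$$\kappa=\frac L\ell,\qquad \rho=\frac{\kappa-1}{\kappa+1},\qquad v=\operatorname{Var}(y),\qquad R^2=1-\frac{\sigma^2}{v},\qquad s=\frac{\theta^\top\Sigma\theta}{\sigma^2}=\frac{R^2}{1-R^2}.$$

We abbreviate $\bar\rho=\sqrt{1-\rho^2}$ and $\bar R=\sqrt{1-R^2}$.

It is convenient to work with $b=\Sigma\theta$. Let $\Omega_i$ be the inverse of the $S_i\times S_i$ block of $\Sigma$, padded with zeros to size $d\times d$. Agent $i$ has population coefficients $\beta_i=\Omega_ib$ and residual variance $r_i=v-b^\top\Omega_ib\ge\sigma^2$. With $a_i=w_i/r_i$, define

$$A=\sum_ia_i\Omega_i,\qquad B(c)=\sum_i\frac{a_i}{r_i}(\beta_i-c)(\beta_i-c)^\top,\qquad g_j=\sum_{i:\,j\in S_i}a_i .$$

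We call $g_j$ the *coverage* of feature $j$. If $\bar\beta$ is the mean of the $\beta_i$ with weights $a_i/r_i$, then

$$B(c)=B(\bar\beta)+\Big(\sum_i\frac{a_i}{r_i}\Big)(c-\bar\beta)(c-\bar\beta)^\top. \tag{1}$$

By [3, Corollary 3.2], COLLAB is asymptotically normal at rate $\sqrt n$, with covariance $C^{\rm g}=(\Sigma A\Sigma)^{-1}$ in our notation. The next lemma gives the benchmark. It is a standard calculation, and the case of known $\sigma$ appears in the proof of [3, Theorem 5.2].

**Lemma 2.1.** *The efficient Fisher information for $b$ in all the agents' data, divided by $n$, is $F=A+2B(\bar\beta)$ if $\sigma$ is unknown. It is $F_\sigma=A+2B(\theta)$ if $\sigma$ is known.*

The proof is in Appendix A. Put $C^{\rm e}=(\Sigma F\Sigma)^{-1}$ and $C^\sigma=(\Sigma F_\sigma\Sigma)^{-1}$. The model is a regular parametric family, so these are the local asymptotic minimax covariances for $\theta$, and one-step likelihood estimators attain them [12, Chapters 5 and 8]. By (1), $C^\sigma\preceq C^{\rm e}\preceq C^{\rm g}$.

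**Objectives.** A loss matrix $H\succeq0$, $H\ne0$, assigns risk $\operatorname{tr}(HC)$ to a covariance $C$. Full-feature prediction error corresponds to $H=\Sigma$, and we denote the three resulting risks by $\mathcal R^{\rm g}$, $\mathcal R^{\rm e}$ and $\mathcal R^\sigma$. The reducible prediction error of agent $i$ corresponds to $H=\Sigma\Omega_i\Sigma$. The *effective dimension*

$$D_H=\frac{\operatorname{tr}(HC^{\rm g})}{\|H^{1/2}C^{\rm g}H^{1/2}\|_{\rm op}}$$

counts the directions over which the error is spread. Finally, the *inefficiencies* $\lambda_1\ge\dots\ge\lambda_d\ge1$ are the eigenvalues of $(C^{\rm e})^{-1}C^{\rm g}$, or equivalently of $A^{-1}F$.

## 3 Our bounds

Cauchy–Schwarz gives $\beta_i\beta_i^\top\preceq(v-r_i)\Omega_i$, and hence $\lambda_1\le1+2s$. Theorem 5.2 shows that this is sharp even when $\Sigma=I$, so a single direction can be arbitrarily inefficient. The results of this section limit how many directions can be inefficient at once. Their proofs are in Appendix B.

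### 3.1 General setting

Define

$$\psi=\frac{\rho R}{\bar\rho+\bar R},\qquad \Psi(\kappa,R)=1+2\psi^2 .$$

**Theorem 3.1.** *For every instance, loss matrix $H$ and $k\in[d]$,*

$$\frac{\operatorname{tr}(HC^{\rm g})}{\operatorname{tr}(HC^{\rm e})}\le1+2\Big(\psi+\kappa\sqrt{s/D_H}\Big)^2,\qquad \lambda_k\le1+2\Big(\psi+\kappa\sqrt{s/k}\Big)^2 .$$

*Moreover, $\operatorname{tr}(HC^\sigma)\ge\operatorname{tr}(HC^{\rm e})-\operatorname{tr}(HC^{\rm g})/D_H$.*

The number of agents, their views and their sample sizes affect these bounds only through $D_H$. The last statement shows that knowing $\sigma$ is worth at most one direction.

The limiting constant is often modest. At $R^2=1/2$, it is about $1.04$ for $\kappa=2$ and $1.41$ for $\kappa=10$. It increases to $1+2s$ as $\kappa\to\infty$, and to $(\kappa+\kappa^{-1})/2$ as $R\to1$.

### 3.2 Arbitrary signal strength

The remainder in Theorem 3.1 grows with $s$. For prediction error we can remove this dependence. Set

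$$V=\sum_j\frac1{g_j},\qquad D=V\min_jg_j .$$

If $\Sigma$ is diagonal, then feature $j$ contributes $1/g_j$ to the risk of COLLAB, so $\mathcal R^{\rm g}=V$ and $D=D_\Sigma$.

**Theorem 3.2.** *For every instance with $d\ge2$,*

$$\frac{\mathcal R^{\rm g}}{\mathcal R^\sigma}\le\frac{(\kappa+1)^2}{2\kappa}\Big(\frac D{D-1}\Big)^2-1 .$$

*If $\Sigma$ is diagonal, the following also hold.*

*(i) $\mathcal R^{\rm g}-\mathcal R^\sigma\le4\max_j(1/g_j)$.*

*(ii) For each agent $i$ with a nonempty view and $H=\Sigma\Omega_i\Sigma$,*

$$\operatorname{tr}\big(H(C^{\rm g}-C^\sigma)\big)\le4\max_{j\in S_i}(1/g_j)\le4r_i/w_i .$$

The first bound tends to $(\kappa+\kappa^{-1})/2$ as $D\to\infty$, uniformly in $s$. To interpret (ii), note that agent $i$ working alone has reducible error $|S_i|\,r_i/w_i$. After it has run COLLAB, no further use of the data can save it more than four of those $|S_i|$ degrees of freedom.

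### 3.3 All directions at once

**Theorem 3.3.** *For every instance,*

$$\prod_{k=1}^d\frac{1+\lambda_k}2\le(1+s)\,\frac{\prod_j\Sigma_{jj}}{\det\Sigma}.$$

The right side is the reciprocal of the determinant of the correlation matrix of $(x,y)$. It does not involve the agents at all.

The asymptotic confidence ellipsoids given by $C^{\rm g}$ and $C^{\rm e}$ have volume ratio $\prod_k\sqrt{\lambda_k}$, and $\sqrt\lambda\le(1+\lambda)/2$. For independent features, this ratio is therefore at most $1/(1-R^2)$ in every dimension.

## 4 Comparison with earlier guarantees

Table 1 summarizes the guarantees for prediction error.

| Result | Views | Regime | Ratio to optimal risk |
|---|---|---|---|
| [3, Corollary 5.3] | random | $p\le\frac1{2\kappa(1+s)}$ | at most $4$ |
| [11] | fixed number of patterns | finite samples | unspecified constant, in the minimax sense |
| Theorem 3.1 | arbitrary | $D_\Sigma\to\infty$ | at most $\Psi(\kappa,R)+o(1)$, sharp |
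| Theorem 3.2 | arbitrary | diagonal $\Sigma$ | at most $1+4/D+O(D^{-2})$, sharp |
| Theorem 4.1 | random | any $p<1$ | $1+O(1/d)$ |

*Table 1. Guarantees for COLLAB and reweighted imputation.*

**Random missingness.** In the model of [3], each agent misses each feature independently with probability $p\in(0,1)$, and $m\to\infty$. By the law of large numbers, this is the instance with one agent for each $S\subseteq[d]$, of weight $w_S=(1-p)^{|S|}p^{d-|S|}$.

**Theorem 4.1.** *For this instance, with $\tau=\kappa p/(1-p)$,*

$$C^{\rm g}\preceq(1+2\tau)\,C^\sigma,\qquad \mathcal R^\sigma\ge\Big(1-\frac{(1+\tau)(3+2\tau)}d\Big)\mathcal R^{\rm g}.$$

The proof is in Appendix C. The hypothesis of [3] implies $\tau\le1$, so the first bound replaces their factor four by at most three. The second shows that, for fixed $\kappa$ and $p$, random views cost nothing in high dimension. The next section shows that structured views do have a cost.

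## 5 Matching Lower Bounds

Our constructions show that COLLAB loses even to a competitor that does not know $\sigma$. The proofs are in Appendix D.

### 5.1 Correlated features

**Theorem 5.1.** *Fix $\kappa\ge1$, $R\in(0,1)$ and an integer $N\ge1$. There is a sequence of instances with these values of $\kappa$ and $R$ along which*

$$D_\Sigma\to N,\qquad D\to N,\qquad \mathcal R^{\rm g}/\mathcal R^{\rm e}\to\Psi(\kappa,R).$$

*Consequently, taking the supremum over instances with the given $\kappa$ and $R$,*

$$\lim_{N\to\infty}\ \sup_{D_\Sigma\ge N}\ \frac{\mathcal R^{\rm g}}{\mathcal R^{\rm e}}=\lim_{N\to\infty}\ \sup_{D_\Sigma\ge N}\ \frac{\mathcal R^{\rm g}}{\mathcal R^\sigma}=\Psi(\kappa,R).$$

In the construction, $N$ agents each own a private feature that is independent of the label. The feature also has coefficient zero in the full regression. It becomes predictive only after conditioning on the part of the shared features that its owner sees. Letting $R\to1$ shows that the leading constant in Theorem 3.2 is sharp too.

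### 5.2 Independent features

**Theorem 5.2.** *Consider instances with $\Sigma=I$.*

*(i) For every $\varepsilon>0$ and $N$, some instance has $D\ge N$ and $\mathcal R^{\rm g}-\mathcal R^{\rm e}\ge(4-\varepsilon)\max_j(1/g_j)$.*

*(ii) Fix $d$ and $s_0\ge0$. The closure of the set of inefficiency vectors of instances with $s\le s_0$ is*

$$\Big\{\lambda_1\ge\dots\ge\lambda_d\ge1:\ \prod_k\frac{1+\lambda_k}2\le1+s_0\Big\}.$$

## 6 Discussion and Future Work

**What the gap measures.** The local coefficients, Gram matrices and residual sums of squares are sufficient statistics in this model. The benchmark thus needs no more communication than COLLAB. Our results measure the cost of aggregating by a convex least squares step that uses the residual variances only as weights.

**Finite samples and other features.** All our comparisons take $n\to\infty$ first and assume Gaussian features with known covariance. We do not know the worst case when $d$ is proportional to $n$. We also do not claim that the $D_H^{-1/2}$ remainder in Theorem 3.1 is sharp.

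## A Proofs for Section 2

### A.1 Proof of Lemma 2.1

The law of $x_{S_i}$ does not depend on $(b,v)$, and $y\mid x_{S_i}\sim\mathsf N(\langle\beta_i,x\rangle,r_i)$. Perturb $(b,v)$ in the direction $(h,\delta)$. To first order, $\beta_i$ changes by $\Omega_ih$ and $r_i$ changes by $\delta-2\langle\beta_i,h\rangle$. Since $\Omega_i\Sigma\Omega_i=\Omega_i$, the information in this direction is

$$h^\top Ah+\sum_i\frac{w_i}{2r_i^2}\big(\delta-2\langle\beta_i,h\rangle\big)^2 .$$

If $\sigma$ is unknown, we minimize over the nuisance direction, which gives $\delta=2\langle\bar\beta,h\rangle$. If $\sigma$ is known, then $v=\sigma^2+b^\top\Sigma^{-1}b$ forces $\delta=2\langle\theta,h\rangle$. ∎

## B Proofs for Section 3

We use the following standard facts [8]:

- Kantorovich's inequality: $(h^\top\Sigma h)(h^\top\Sigma^{-1}h)\le\bar\rho^{-2}=(\kappa+1)^2/(4\kappa)$ for unit vectors $h$.
- Hadamard's inequality: $\det X\le\prod_jX_{jj}$ for $X\succeq0$.
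- The zero-padded inverse of a principal block of $X\succ0$ is $\preceq X^{-1}$.

For a vector $h$, write $h_S$ for $h$ with its entries outside $S$ set to zero. Put $G=\operatorname{diag}(g_j)$ and $q=\bar R/(\bar\rho+\bar R)$.

### B.1 Proof of Theorem 3.1

**Lemma B.1.** *For every agent $i$ and $h\in\mathbb R^d$,*

$$|\langle\beta_i,h\rangle|\le\psi\sqrt{r_i\,h^\top\Omega_ih}+(1-q)\,|\langle\theta_{S_i},h\rangle|+\frac q\ell\,|\langle b_{S_i},h\rangle| .$$

*Proof.* Both sides depend on $h$ only through $h_{S_i}$. By homogeneity in $h$ and in $y$, we may assume that $h$ is a unit vector supported on $S_i$ and that $v=1$. Consider the nested spaces of random variables

$$\mathcal L_0=\operatorname{span}\{\langle h,x\rangle\}\subseteq\mathcal L_1=\operatorname{span}\{x_j:j\in S_i\}\subseteq\mathcal L_2=\operatorname{span}\{x_j:j\in[d]\}.$$

Let $y_k$ and $\zeta_k$ be the $L^2$ projections of $y$ and $\langle\Sigma^{-1}h,x\rangle$ onto $\mathcal L_k$. Then $\zeta_0=\langle h,x\rangle/(h^\top\Sigma h)$ and $\zeta_1=\langle\Omega_ih,x\rangle$. The moments $n_k=\mathbb E\zeta_k^2$ and $t_k=\mathbb E\zeta_ky$ are

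$$(n_0,n_1,n_2)=\Big(\frac1{h^\top\Sigma h},\ h^\top\Omega_ih,\ h^\top\Sigma^{-1}h\Big),\qquad (t_0,t_1,t_2)=\Big(\frac{\langle b,h\rangle}{h^\top\Sigma h},\ \langle\beta_i,h\rangle,\ \langle\theta,h\rangle\Big).$$

Orthogonality gives $t_{k+1}-t_k=\mathbb E(\zeta_{k+1}-\zeta_k)(y_{k+1}-y_k)$. Also $\mathbb E(y_2-y_1)^2=r_i-\bar R^2$ and $\mathbb E(y_1-y_0)^2\le1-r_i$. Applying Cauchy–Schwarz to each difference, and then to the sum,

$$\begin{aligned}\bar\rho\,|t_2-t_1|+\bar R\,|t_1-t_0|&\le\sqrt{\bar\rho^2(n_2-n_1)}\sqrt{r_i-\bar R^2}+\sqrt{n_1-n_0}\sqrt{\bar R^2(1-r_i)}\\&\le\sqrt{\bar\rho^2(n_2-n_1)+n_1-n_0}\ \sqrt{R^2r_i}.\end{aligned}$$

Kantorovich's inequality says $\bar\rho^2n_2\le n_0$, so the last expression is at most $\rho R\sqrt{n_1r_i}$. Hence

$$(\bar\rho+\bar R)|t_1|\le\rho R\sqrt{n_1r_i}+\bar\rho|t_2|+\bar R|t_0| .$$

Finally, $h^\top\Sigma h\ge\ell$. ∎

To prove the theorem, define

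$$\Xi=\sum_i\frac{a_i}{r_i}\Big((1-q)\,\theta_{S_i}\theta_{S_i}^\top+q\ell^{-2}\,b_{S_i}b_{S_i}^\top\Big).$$

Apply Lemma B.1 to each column of a matrix $Z$. Jensen's inequality for its last two terms, followed by Minkowski's inequality with weights $a_i/r_i$, gives

$$\sqrt{\operatorname{tr}Z^\top B(0)Z}\le\psi\sqrt{\operatorname{tr}Z^\top AZ}+\sqrt{\operatorname{tr}Z^\top\Xi Z}. \tag{2}$$

We have $A\succeq G/L$ and $r_i\ge\sigma^2$. We also have $\|\theta\|_2^2\le s\sigma^2/\ell$ and $\|b\|_2^2\le Ls\sigma^2$. Therefore

$$\operatorname{tr}(A^{-1}\Xi)\le L\sum_j\frac{\Xi_{jj}}{g_j}\le\frac L{\sigma^2}\Big((1-q)\|\theta\|_2^2+q\ell^{-2}\|b\|_2^2\Big)\le\kappa^2s .$$

Let $\Lambda=A^{-1/2}FA^{-1/2}$, and take any $P\succeq0$. By (1), $F\preceq A+2B(0)$. Using (2) with $Z=A^{-1/2}P^{1/2}$ gives

$$\operatorname{tr}(P\Lambda)\le\operatorname{tr}P+2\Big(\psi\sqrt{\operatorname{tr}P}+\kappa\sqrt{s\|P\|_{\rm op}}\Big)^2. \tag{3}$$

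If $P$ projects onto the top $k$ eigenvectors of $\Lambda$, then $\operatorname{tr}(P\Lambda)\ge k\lambda_k$. This proves the bound on $\lambda_k$.

For the risk, take $P=A^{-1/2}\Sigma^{-1}H\Sigma^{-1}A^{-1/2}$. Then

$$\operatorname{tr}(HC^{\rm g})=\operatorname{tr}P,\qquad \operatorname{tr}(HC^{\rm e})=\operatorname{tr}(P\Lambda^{-1}),\qquad D_H=\operatorname{tr}P/\|P\|_{\rm op}.$$

Cauchy–Schwarz gives $(\operatorname{tr}P)^2\le\operatorname{tr}(P\Lambda)\operatorname{tr}(P\Lambda^{-1})$. The risk ratio is thus at most $\operatorname{tr}(P\Lambda)/\operatorname{tr}P$, and (3) applies.

Lastly, by (1), the matrix $C^{\rm e}-C^\sigma$ has rank at most one and lies between $0$ and $C^{\rm g}$. Hence $\operatorname{tr}\big(H(C^{\rm e}-C^\sigma)\big)\le\|H^{1/2}C^{\rm g}H^{1/2}\|_{\rm op}$. ∎

### B.2 Proof of Theorem 3.2

We need two lemmas. The first rests on the fact that $A+B(0)$ has the same form as $A$, with $\Sigma$ replaced by the conditional covariance

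$$M=\operatorname{Cov}(x\mid y)=\Sigma-bb^\top/v .$$

By the Sherman–Morrison formula, $M^{-1}=\Sigma^{-1}+\theta\theta^\top/\sigma^2$. Likewise, the zero-padded inverse of the $S_i\times S_i$ block of $M$ is $\Omega_i+\beta_i\beta_i^\top/r_i$.

**Lemma B.2.** *If the columns of $U$ are supported on $J\subseteq[d]$ and $U^\top M^{-1}U=I$, then*

$$\operatorname{tr}U^\top(A+B(0))U\le\sum_{j\in J}g_j .$$

*Proof.* The matrix $U^\top(\Omega_i+\beta_i\beta_i^\top/r_i)U$ lies between $0$ and $U^\top M^{-1}U=I$. Its rank is at most $|S_i\cap J|$, so its trace is at most $|S_i\cap J|$. Multiply by $a_i$ and sum over $i$. ∎

The second lemma compares COLLAB with coordinatewise averaging. Let $E_i$ be the diagonal matrix with entries $\mathbf 1\{j\in S_i\}/g_j$, so that $\sum_ia_iE_i=I$. Set $Q=\sum_ia_iE_i\Sigma E_i$.

**Lemma B.3.** *We have $A^{-1}\preceq Q$, $\ Q_{jj}=\Sigma_{jj}/g_j$, and $\mathcal R^{\rm g}\le\frac{(\kappa+1)^2}{4\kappa}V$.*

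*Proof.* Since $\Omega_i\Sigma\Omega_i=\Omega_i$ and $\Omega_i\Sigma E_i=E_i$,

$$\begin{pmatrix}A&I\\I&Q\end{pmatrix}=\sum_ia_i\begin{pmatrix}\Omega_i\\E_i\end{pmatrix}\Sigma\begin{pmatrix}\Omega_i&E_i\end{pmatrix}\succeq0 .$$

Taking a Schur complement gives $Q\succeq A^{-1}$. The formula for $Q_{jj}$ is immediate.

Each $Q_{jk}$ is a nonnegative multiple of $\Sigma_{jk}$, so $\operatorname{tr}(\Sigma Q)\ge\sum_j\Sigma_{jj}^2/g_j$. Using $\ell L\,\Sigma^{-1}\preceq(\ell+L)I-\Sigma$, we obtain

$$\mathcal R^{\rm g}=\operatorname{tr}(\Sigma^{-1}A^{-1})\le\operatorname{tr}(\Sigma^{-1}Q)\le\sum_j\frac{\Sigma_{jj}(\ell+L-\Sigma_{jj})}{\ell L\,g_j}\le\frac{(\ell+L)^2}{4\ell L}V.\qquad∎$$

Now label the features so that $g_1\le\dots\le g_d$. Choose $h_2,\dots,h_d$ successively so that:

- $h_k$ is supported on $[k]$;
- $\langle\theta,h_k\rangle=0$;
- the $h_k$ are orthonormal for the inner product given by $\Sigma^{-1}$.

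This is possible because $h_k$ must satisfy only $k-1$ linear constraints in a space of dimension $k$. Since $\langle\theta,h_k\rangle=0$, these vectors are also orthonormal for $M^{-1}$, and

$$f_k:=h_k^\top(A+B(0))h_k=\tfrac12h_k^\top(A+F_\sigma)h_k .$$

Lemma B.2 with $J=[K]$ gives $\sum_{k=2}^K(f_k-g_k)\le g_1$ for every $K\ge2$. The weights $g_k^{-2}$ are nonincreasing, so summation by parts yields

$$\sum_{k\ge2}\frac{f_k}{g_k^2}\le\sum_{k\ge2}\frac1{g_k}+\frac{g_1}{g_2^2}\le V. \tag{4}$$

For any $X\succ0$, we have

$$1=(h_k^\top\Sigma^{-1}h_k)^2\le(h_k^\top Xh_k)\,(h_k^\top\Sigma^{-1}X^{-1}\Sigma^{-1}h_k).$$

The second factors sum to at most $\operatorname{tr}(\Sigma^{-1}X^{-1})$, because the vectors $\Sigma^{-1/2}h_k$ are orthonormal. Another application of Cauchy–Schwarz gives

$$\Big(V-\frac1{g_1}\Big)^2\le\operatorname{tr}(\Sigma^{-1}X^{-1})\sum_{k\ge2}\frac{h_k^\top Xh_k}{g_k^2}.$$

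Divide by the trace, add the cases $X=A$ and $X=F_\sigma$, and use (4). Since $V-1/g_1=V(D-1)/D$, we obtain

$$\frac1{\mathcal R^{\rm g}}+\frac1{\mathcal R^\sigma}\le\frac2V\Big(\frac D{D-1}\Big)^2. \tag{5}$$

Multiplying by $\mathcal R^{\rm g}$ and applying Lemma B.3 proves the first claim.

For diagonal $\Sigma$, rescale the features so that $\Sigma=I$. This changes neither the risks nor the coverages. Then $\mathcal R^{\rm g}=V$, and (5) gives

$$\mathcal R^{\rm g}-\mathcal R^\sigma\le V\,\frac{4D-2}{D^2+2D-1}\le\frac{4V}D=\frac4{g_1},$$

which is (i).

For (ii), the loss matrix $H$ is now the coordinate projection onto $S_i$. The claim is trivial if $|S_i|=1$. Otherwise repeat the argument with only the features in $S_i$, sorted by coverage, and with $V$ and $D$ computed from those features. The vectors $h_k$ are then supported on $S_i$, so $\sum_kh_k^\top X^{-1}h_k\le\operatorname{tr}(HX^{-1})$, and the remaining steps are unchanged. Finally, $g_j\ge a_i=w_i/r_i$ for $j\in S_i$. ∎

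### B.3 Proof of Theorem 3.3

Order the coverages increasingly. Apply Gram–Schmidt, in the inner product given by $M^{-1}$, to $e_1,\dots,e_d$. This gives a matrix $U$ whose $k$th column $u_k$ is supported on $[k]$, with $(\det U)^2=\det M$.

Let $\phi_k=u_k^\top(A+B(0))u_k$. Lemma B.2 gives $\sum_{k\le K}(\phi_k-g_k)\le0$ for every $K$. Summation by parts then shows that

$$\sum_k\log\frac{\phi_k}{g_k}\le\sum_k\frac{\phi_k-g_k}{g_k}\le0 .$$

By Hadamard's inequality, $\det M\cdot\det(A+B(0))\le\prod_k\phi_k\le\prod_kg_k$.

Hadamard's inequality and Lemma B.3 also give $\det A^{-1}\le\det Q\le\prod_j(\Sigma_{jj}/g_j)$. Since $(A+F)/2\preceq A+B(0)$, the coverages cancel:

$$\prod_k\frac{1+\lambda_k}2=\frac{\det((A+F)/2)}{\det A}\le\frac{\prod_j\Sigma_{jj}}{\det M}.$$

To finish, note that $\det M=(\sigma^2/v)\det\Sigma=\det\Sigma/(1+s)$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

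Let $\bar a=\sum_Sa_S$. Adding a feature to a view cannot increase its residual variance. Pairing each $S\not\ni j$ with $S\cup\{j\}$ therefore gives $g_j\ge(1-p)\bar a$. With $E_S$ and $Q$ as in Lemma B.3,

$$Q-\frac\Sigma{\bar a}=\sum_Sa_S\Big(E_S-\frac I{\bar a}\Big)\Sigma\Big(E_S-\frac I{\bar a}\Big)\preceq L\Big(G^{-1}-\frac I{\bar a}\Big)\preceq\frac{\tau}{\bar a}\Sigma .$$

Writing $\alpha=\bar a/(1+\tau)$, we deduce that

$$\alpha\Sigma^{-1}\preceq A\preceq\bar a\Sigma^{-1}. \tag{6}$$

Cauchy–Schwarz for the form $\Sigma^{-1}-\Omega_S\succeq0$, applied to $b$ and $h$, gives

$$\langle\theta-\beta_S,h\rangle^2\le(r_S-\sigma^2)\,h^\top(\Sigma^{-1}-\Omega_S)h .$$

Hence $B(\theta)\preceq\bar a\Sigma^{-1}-A\preceq\tau A$, which proves the first claim.

The second claim is trivial for $d=1$. For $d\ge2$, take $U=[h_2,\dots,h_d]$ from Appendix B.2 and complete it by $h_1$ to a $\Sigma^{-1}$-orthonormal basis. Then

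$$\sum_{k=1}^dh_k^\top Ah_k=\operatorname{tr}(\Sigma A)=\sum_Sa_S|S|=\sum_jg_j .$$

Lemma B.2 with $J=[d]$, together with (6), now gives

$$\operatorname{tr}U^\top B(\theta)U=\operatorname{tr}U^\top B(0)U\le h_1^\top Ah_1\le\bar a .$$

Put $\hat A=U^\top AU\succeq\alpha I$. We have $F_\sigma^{-1}\succeq U(U^\top F_\sigma U)^{-1}U^\top$, and the map $X\mapsto\operatorname{tr}X^{-1}$ is convex. Thus

$$\mathcal R^\sigma\ge\operatorname{tr}(U^\top F_\sigma U)^{-1}\ge\operatorname{tr}\hat A^{-1}-\frac{2\bar a}{\alpha^2}\ge\mathcal R^{\rm g}-\frac1\alpha-\frac{2\bar a}{\alpha^2}.$$

The last step is Cauchy's interlacing theorem for the compression $\hat A$ of $\Sigma^{1/2}A\Sigma^{1/2}$. The subtracted terms sum to $(1+\tau)(3+2\tau)/\bar a$, and $\mathcal R^{\rm g}\ge d/\bar a$ by (6). ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 5.1

Let $\mu$ be the product $\mathrm{Bernoulli}(q)$ law on $\{0,1\}^N$, with $q=\bar R/(\bar\rho+\bar R)$ as before. Take independent standard normal variables $(z_\omega)_{\omega\in\{0,1\}^N}$ and $\eta_0,\dots,\eta_N$, and set

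$$u_j=\rho\sum_\omega\sqrt{\mu(\omega)}\,\frac{\omega_j-q}{\sqrt{q(1-q)}}\,z_\omega+\bar\rho\,\eta_j,\qquad y=R\sum_\omega\sqrt{\mu(\omega)}\,z_\omega+\bar R\,\eta_0 .$$

The features are $x=(z,u)$. The standardized coordinates $\omega_j$ are orthonormal in $L^2(\mu)$. Hence both $z$ and $u$ have identity covariance, and $\Sigma$ has eigenvalues $1\pm\rho$ and $1$. Its condition number is $\kappa$, and the explained fraction of variance is $R^2$.

Agent $0$ sees all of $z$ and has weight $W$. Agent $j\in[N]$ has weight $1$ and sees $u_j$ together with $\{z_\omega:\omega_j=0\}$. Given those $z_\omega$, the pair $(u_j,y)$ has covariance

$$\begin{pmatrix}\nu&c\\c&\bar R^2+R^2q\end{pmatrix},\qquad \nu=\bar\rho^2+\rho^2(1-q),\qquad c=\rho R\sqrt{q(1-q)}.$$

The determinant of this matrix is $\Delta=\bar\rho^2q+\bar R^2(1-q)=\bar\rho\bar R$. Since $q(1-q)=\bar\rho\bar R/(\bar\rho+\bar R)^2$, we get $c^2/\Delta=\psi^2$.

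By the partitioned regression formulas, $r_j=\Delta/\nu$. The $u_j$ entry of $\beta_j$ is $c/\nu$, and the corresponding diagonal entry of $\Omega_j$ is $1/\nu$. So the $u\times u$ block of $A$ is $\Delta^{-1}I_N$.

Let $W\to\infty$. Then $\bar\beta=\beta_0+O(1/W)$, and therefore

$$B(\bar\beta)\to\sum_{j\ge1}r_j^{-2}(\beta_j-\beta_0)(\beta_j-\beta_0)^\top .$$

As $\beta_0$ vanishes on the $u$ coordinates, the $u\times u$ block of this limit is $(c^2/\Delta^2)I_N=\psi^2\Delta^{-1}I_N$. The $z\times z$ blocks of $A$ and $F$ equal $W\bar R^{-2}I+O(1)$, and all other entries stay bounded. Hence

$$A^{-1}\to0\oplus\Delta I_N,\qquad F^{-1}\to0\oplus\frac{\Delta}{1+2\psi^2}I_N .$$

The $u\times u$ block of $\Sigma^{-1}$ is $\bar\rho^{-2}I_N$. It follows that $\mathcal R^{\rm g}/\mathcal R^{\rm e}\to1+2\psi^2$ and $D_\Sigma\to N$. The $u$ coordinates have equal, fixed coverage and the other coverages diverge, so $D\to N$ as well.

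Since $N$ is arbitrary and $\mathcal R^\sigma\le\mathcal R^{\rm e}$, both suprema in the theorem are at least $\Psi$. Theorem 3.1 gives the matching upper limits. ∎

### D.2 Proof of Theorem 5.2

In both parts $\Sigma=I$ and $\sigma=1$, so $\beta_i=\theta_{S_i}$ and $A=G$. We use (1) in the form

$$B(c)-B(\bar\beta)=\frac{m_cm_c^\top}{\sum_ia_i/r_i},\qquad m_c=\sum_i\frac{a_i}{r_i}(\beta_i-c). \tag{7}$$

**Part (i).** Split the features into groups $J_1,\dots,J_K$ of size $N\ge2$, where we may enlarge $N$ freely. Set $\theta_j=t^k$ for $j\in J_k$. Let $\alpha_1=1$ and $\alpha_k=\delta\in(0,1)$ for $k\ge2$, and write $\gamma_k=\alpha_1+\dots+\alpha_k$.

We specify the $a_i$, which determine the weights $w_i=a_ir_i$. Agent $0$ sees every feature and has $a_0=1/t$. For $j\in J_k$, agent $j$ sees $(J_k\cup\dots\cup J_K)\setminus\{j\}$ and has $a_j=\alpha_k/N$.

Let $t\to\infty$. For $j\in J_k$,

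$$r_j\sim t^{2k},\qquad \frac{\theta-\beta_j}{\sqrt{r_j}}\to e_j,\qquad g_j\to\gamma_k-\frac{\alpha_k}N .$$

Thus $B(\theta)$ tends to the diagonal matrix with entries $\alpha_k/N$ on $J_k$. In (7), $m_\theta=O(1/t)$ and the denominator is at least $1/t$, so $B(\bar\beta)$ has the same limit. Therefore

$$\mathcal R^{\rm g}-\mathcal R^{\rm e}\to\sum_{k=1}^KN\Big(\frac1{\gamma_k-\alpha_k/N}-\frac1{\gamma_k+\alpha_k/N}\Big)\ge2+2\sum_{k=1}^{K-1}\frac\delta{(1+k\delta)^2}.$$

As $K\to\infty$ and then $\delta\to0$, the right side tends to $2+2\int_0^\infty(1+u)^{-2}du=4$. The smallest coverage is shared by all of $J_1$ and tends to $1-1/N$. So $D\ge N$, and taking $N$ large proves the claim.

**Part (ii).** Theorem 3.3 gives one inclusion. For the other, take a vector $\lambda$ in the stated set and define

$$r_d=1,\qquad r_{k-1}=r_k\frac{1+\lambda_k}2,\qquad \theta_k=\sqrt{r_{k-1}-r_k}.$$

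Then $s=r_0-1\le s_0$. Agent $k\in\{0,\dots,d\}$ sees the first $k$ features and has weight $W^{-k}$. Its residual variance is indeed $r_k$.

Let $T=\operatorname{diag}(W^{k/2})_{k=1}^d$. As $W\to\infty$,

$$TAT\to\operatorname{diag}(1/r_k),\qquad TB(0)T\to\operatorname{diag}(\theta_k^2/r_k^2).$$

In (7) with $c=0$, we have $Tm_0\to0$, and the denominator is at least $r_0^{-2}$. So $TB(\bar\beta)T$ has the same limit as $TB(0)T$. The eigenvalues of $A^{-1}F$ therefore converge to $1+2\theta_k^2/r_k=\lambda_k$. ∎
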